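# A Short Proof of the Sætre–Shiriaev Criterion for Orbital Stabilization of Point-to-Point Maneuvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sætre and Shiriaev considered a heteroclinic orbit of a control-affine system under a feedback built from a Lipschitz projection onto the orbit. The projection is $\mathcal C^2$ on a tube that contains the orbit and its endpoints. They showed that the orbit is locally exponentially stable, and its final equilibrium asymptotically stable, if one positive definite matrix function solves a projected Lyapunov differential equation along the orbit and an algebraic Lyapunov equation at each end. This note gives a short, self-contained proof of their theorem under the same hypotheses. An exact rewriting of the Lyapunov function removes the need for a transverse linearization. The kinks of the projection are handled by the fact that a derivative vanishes at an extremum, and one integration replaces the reduction principle.

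*Key words:* Orbital stabilization; Heteroclinic orbits; Lyapunov functions; Projection operators.

## 1 Introduction

A *point-to-point* (PtP) maneuver takes a system from one state of rest to another along a prescribed curve. When timing is unimportant, it is natural to stabilize the curve as a set. The closed-loop system then has an attracting heteroclinic orbit, whose analysis must account for both the motion along the curve and the equilibria at its ends.

Hauser and Hindman (1995) obtained such set-stabilizing controllers for equilibrium-free orbits by replacing time in a tracking law with a projection of the state onto the curve. Their projection is orthogonal in the metric of the Lyapunov function, so that an error in the speed of the projected point does not affect the decay of that function. For periodic orbits, general projections were treated by Sætre and Shiriaev (2020) and Sætre et al. (2020), using a *transverse linearization* that involves the Hessian of the projection. A related Lyapunov criterion for invariant manifolds is due to Andrieu et al. (2016, Prop. 3). It assumes $\mathcal C^2$ dynamics in coordinates adapted to the manifold.

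For a PtP maneuver the projection saturates at the endpoints, and the closed loop is in general only Lipschitz. This case was settled by Theorem 10 of Sætre and Shiriaev (2021), referred to below as [SS]. The proof there, which is the only one we know, has four parts:

- a derivation of the transverse linearization;
- an equivalence between two projected Lyapunov equations;
- a generalized-gradient estimate at the kinks of the Lyapunov function;
- the reduction principle of El-Hawwary and Maggiore (2013), for the final equilibrium.

**Contributions.** The theorem and its Lyapunov function belong to [SS]. This note contributes a proof that needs none of the four parts above. It rests on three observations:

1. Inside the tube, the Lyapunov function can be written exactly with a weight which, on the orbit, annihilates the tangent vector. The cancellation used by Hauser and Hindman thereby becomes available for every admissible projection; see Lemma 5.
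2. Along a solution, the projection is a Lipschitz function of time with values in an interval. At an endpoint its derivative is zero whenever it exists, so the kinks need no separate analysis; see Lemma 4.
3. The projection is nondecreasing in time up to an integrable error, which settles the stability of the final equilibrium; see Appendix A.3.

The Appendix contains all the proofs. They use only calculus, basic facts on differential equations, and the almost-everywhere differentiability of Lipschitz functions.

**Notation.** $\|\cdot\|$ is the Euclidean norm, $D$ denotes a Jacobian matrix, and a prime denotes $d/ds$. The symmetric positive definite $n\times n$ matrices form the set $\mathbb M^n_{\succ0}$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\|e\|\to0$, with $e$ the error defined in (4). They are uniform in the curve parameter, in time and in the solution considered.

## 2 Problem formulation

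Let

$$\dot x=f(x)+B(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\tag{1}$$

where $f$ and the columns $b_1,\dots,b_m$ of $B$ are $\mathcal C^2$.

**Definition 1** ([SS, Def. 1]). Let $\mathcal S=[s_\alpha,s_\omega]$ with $s_\alpha<s_\omega$. Functions $x_\star:\mathcal S\to\mathbb R^n$, $u_\star:\mathcal S\to\mathbb R^m$ and $\rho:\mathcal S\to\mathbb R_{\ge0}$ form an *$s$-parameterized PtP maneuver* if:

- **P1** $x_\star$ is $\mathcal C^2$ and injective, and $u_\star$, $\rho$ are $\mathcal C^1$;
- **P2** $(x_i,u_i):=(x_\star(s_i),u_\star(s_i))$, $i\in\{\alpha,\omega\}$, are linearly stabilizable equilibria of (1);
- **P3** $\rho$ vanishes exactly at $s_\alpha$ and $s_\omega$;
- **P4** $\mathcal F:=x_\star'$ vanishes nowhere;
- **P5** $\mathcal F\rho=f(x_\star)+B(x_\star)u_\star$ on $\mathcal S$.

The *orbit* of the maneuver is $\mathcal O:=x_\star(\mathcal S)$. It is *exponentially stable* for a closed-loop system if there are $c,\lambda>0$ such that every solution starting close enough to $\mathcal O$ satisfies

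$$\operatorname{dist}(\mathcal O,x(t))\le c\exp(-\lambda t)\operatorname{dist}(\mathcal O,x(0))\qquad\text{for all }t\ge0 .$$

The problem is to certify this property, together with the asymptotic stability of $x_\omega$, for the feedback (6) below.

## 3 Preliminaries

### 3.1 Projection operators

**Definition 2** ([SS, Def. 3]). Let $\mathfrak X$ be a neighborhood of $\mathcal O$ that is made up of a tube $\mathcal T\supset\mathcal O$ and two caps $\mathcal H_\alpha,\mathcal H_\omega$, in the sense that $\operatorname{cl}\mathfrak X=\operatorname{cl}(\mathcal H_\alpha\cup\mathcal T\cup\mathcal H_\omega)$. A Lipschitz map $p:\mathfrak X\to\mathcal S$ is a *projection operator* if:

- **C1** $p(x_\star(s))=s$ for all $s\in\mathcal S$;
- **C2** $p\equiv s_i$ on $\mathcal H_i$ for $i\in\{\alpha,\omega\}$, and $p(\operatorname{int}\mathcal T)\subset\operatorname{int}\mathcal S$;
- **C3** $p$ is $\mathcal C^2$ on $\mathcal T$.

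In [SS] the three sets obey further geometric conditions, which will not be needed.

**Remark 3.** The tube contains $x_\alpha$ and $x_\omega$ as boundary points. Condition C3 has its usual meaning for a set that is not open: on $\mathcal T$, the map $p$ agrees with a real $\mathcal C^2$ function $\tilde p$ defined on an open set containing $\mathcal T$. For instance, if $p$ saturates a coordinate, then $\tilde p$ is that coordinate. The original argument also uses such an extension (see the proof of [SS, Prop. 7]). Example 8 shows that the theorem is false without smoothness at the endpoints.

Let $\mathcal N\subset\mathfrak X$ be an open neighborhood of $\mathcal O$ on which $\tilde p$ is defined. Then

$$p(x)=\tilde p(x)\quad\text{whenever }x\in\mathcal N\text{ and }p(x)\in\operatorname{int}\mathcal S.\tag{2}$$

Indeed, by C2 and continuity such an $x$ lies in the closure of neither cap. It therefore lies in $\operatorname{cl}\mathcal T$, and $p(x)=\tilde p(x)$ by continuity.

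Put $\mathcal P(s):=D\tilde p(x_\star(s))$ and $\mathcal E_\perp(s):=I_n-\mathcal F(s)\mathcal P(s)$. These are the matrices of [SS], since $\mathcal P(s)$ equals $Dp(x_\star(s))$ on $\operatorname{int}\mathcal S$ and its limit at the endpoints. Differentiating $\tilde p(x_\star(s))=s$ gives

$$\mathcal P\mathcal F=1,\qquad \mathcal E_\perp\mathcal F=0.\tag{3}$$

### 3.2 The error and its dynamics

The error

$$e(x):=x-x_\star(p(x))\tag{4}$$

is Lipschitz on $\mathfrak X$, say with constant $L$, and vanishes on $\mathcal O$. Hence

$$\operatorname{dist}(\mathcal O,x)\le\|e(x)\|\le L\operatorname{dist}(\mathcal O,x).\tag{5}$$

For a smooth gain $K:\mathcal S\to\mathbb R^{m\times n}$, the feedback of [SS] is

$$u=u_\star(p(x))+K(p(x))\,e(x).\tag{6}$$

The closed loop (1), (6) is locally Lipschitz, so its solutions exist locally and are unique. Define

$$A_{cl}:=Df(x_\star)+\sum_{j=1}^m Db_j(x_\star)\,u_{\star j}+B(x_\star)K .$$

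Fix $r>0$ so small that the compact set $\mathcal K:=\{x:\operatorname{dist}(\mathcal O,x)\le r\}$ lies in $\mathcal N$, and let $\mathcal Z:=\mathcal S\times\{y\in\mathbb R^n:\|y\|\le r\}$. Along a solution $x(\cdot)$ we write $s=p(x(t))$ and $e=e(x(t))$.

**Lemma 4.** *Consider a closed-loop solution with $\|e\|<r$ on an open time interval. Then $s$ is differentiable at almost every time. At each such time, the speed error $w:=\dot s-\rho(s)$ satisfies*

$$w=O(\|e\|),\qquad \dot e=A_{cl}(s)e-\mathcal F(s)w+O(\|e\|^2).\tag{7}$$

*If moreover $s\in\{s_\alpha,s_\omega\}$ at that time, then $\dot s=w=0$.*

This crude bound on $w$ is all that the proof requires. Its linear part is never computed.

### 3.3 An exact transversality identity

In the tube, $\mathcal E_\perp(s)e=e$ holds to first order in $e$. Averaging the gradient of $\tilde p$ along a segment, as in Hadamard's lemma, makes this relation exact. For $(s,y)\in\mathcal Z$ let

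$$\bar{\mathcal E}(s,y):=I_n-\mathcal F(s)\int_0^1D\tilde p\big(x_\star(s)+\theta y\big)\,d\theta .$$

**Lemma 5.** *The function $\bar{\mathcal E}$ is $\mathcal C^1$ on $\mathcal Z$, and $\bar{\mathcal E}(s,0)=\mathcal E_\perp(s)$. If $s=p(x)\in\operatorname{int}\mathcal S$ and $e=e(x)$ satisfies $\|e\|<r$, then*

$$\bar{\mathcal E}(s,e)\,e=e.\tag{8}$$

## 4 Main result

**Theorem 6** ([SS, Thm. 10]). *Consider the closed loop (1), (6), for a maneuver as in Definition 1 and a projection operator as in Definition 2 and Remark 3. Let $R:\mathcal S\to\mathbb M^n_{\succ0}$ be $\mathcal C^1$, put $R_\perp:=\mathcal E_\perp^{\mathsf T}R\,\mathcal E_\perp$, and assume the following.*

**1.** *For each $i\in\{\alpha,\omega\}$ there is a $Q_i\in\mathbb M^n_{\succ0}$ with*

$$A_{cl}^{\mathsf T}(s_i)R(s_i)+R(s_i)A_{cl}(s_i)=-Q_i.\tag{9}$$

**2.** *There is a smooth $Q_\perp:\mathcal S\to\mathbb M^n_{\succ0}$ such that, on $\mathcal S$,*

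$$\mathcal E_\perp^{\mathsf T}\big[A_{cl}^{\mathsf T}R_\perp+R_\perp A_{cl}+\rho R_\perp'+Q_\perp\big]\mathcal E_\perp=0.\tag{10}$$

*Then:*

- *a) $x_\omega$ is asymptotically stable;*
- *b) $\mathcal O$ is invariant and exponentially stable;*
- *c) there are $\mu,\nu>0$ such that the locally Lipschitz function $V(x):=e^{\mathsf T}(x)R(p(x))e(x)$ satisfies $\dot V\le-\mu V$ at almost every point of $\mathfrak T:=\{x\in\mathfrak X:V(x)<\nu\}$.*

The idea of the proof is as follows. By (7), the only first-order term of $\dot e$ that is not known explicitly is parallel to $\mathcal F$. At the endpoints this term is zero. Elsewhere, (8) lets us replace the weight $R$ in $V$ by $\bar{\mathcal E}^{\mathsf T}R\bar{\mathcal E}$ without changing $V$. On the orbit the new weight is $R_\perp$, which annihilates $\mathcal F$. The unknown term thus drops out of $\dot V$ to leading order, and (10) applies directly to what remains.

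**Remark 7.** The proof also shows that $\mathfrak T$ is positively invariant and that every solution starting in it converges to $x_\alpha$ or to $x_\omega$, as described in [SS, Rem. 11]. Any $\mu>0$ with $Q_i\succ\mu R(s_i)$ for both $i$ and $Q_\perp\succ\mu R$ on $\mathcal S$ is admissible, for a suitable $\nu$.

The next example is not used in the proof. It shows that C3 has to include the endpoints.

**Example 8.** Let $\dot x=u$ in $\mathbb R^2$, with $\mathcal S=[0,1]$, $x_\star(s)=(s,0)$, $\rho(s)=s^2(1-s)$ and $u_\star=(\rho,0)$. Choose a smooth $\psi:\mathbb R\to(0,1]$ that equals $1$ outside $[\tfrac12,2]$ and has $\psi(1)=\tfrac12$, $\psi'(1)=5$. On $\mathfrak X=(-1,2)\times(-\tfrac14,\tfrac14)$ define

$$p(x)=\begin{cases}0,&x_1\le0,\\ x_1\psi(x_2/x_1),&0<x_1<1,\\ 1,&x_1\ge1.\end{cases}$$

This map is Lipschitz and satisfies C1 and C2. It is smooth on the tube $0\le x_1\le1$ except at $x_\alpha=0$. Along the orbit, $\mathcal P\equiv(1,0)$. Equations (9) and (10) hold with $K=-I_2$, $R=I_2$ and $Q_\alpha=Q_\omega=Q_\perp=2I_2$.

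At $x=(\tau,\tau)$ with $\tau>0$ small, however, $e=(\tau/2,\tau)$ and $Dp=(-\tfrac92,5)$. Hence $\dot e=(9\tau/4,-\tau)+O(\tau^2)$ and $\dot V=\tau^2/4+O(\tau^3)$. So $\dot V>0$ on open sets arbitrarily close to $x_\alpha$, and c) fails.

## 5 Discussion

**Where did the Hessian go?** The linear part of $w$ contains the Hessian of $p$, and the transverse linearization is obtained by computing it. Here $w$ enters the quadratic part of $\dot V$ only through $R_\perp\mathcal Fw=0$. The second derivatives of $\tilde p$ serve only to bound $w$ and to make $\bar{\mathcal E}$ continuously differentiable. Since the calculation leads to (10) itself, the second Lyapunov equation of [SS] and their Proposition 9 are not needed.

**Which ingredients are borrowed?** The split into an endpoint case and a tube case is that of [SS], and the cancellation of the speed error goes back to Hauser and Hindman (1995). Differentiating a Lipschitz Lyapunov function along a solution at almost every time is a familiar device; see Shevitz and Paden (1994). The treatment of $x_\omega$ is a scalar instance of the integrable-perturbation reasoning used for cascades; see Panteley and Loría (1998). No result from these works is invoked.

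## 6 Conclusion

The criterion of Sætre and Shiriaev has been proved under its original hypotheses from a first-order expansion of the vector field, the identity (8), and one scalar integration. The argument covers every projection operator admitted by the theorem and yields the decay estimate for the original Lyapunov function.

## References

Andrieu, V., Jayawardhana, B., and Praly, L. (2016). Transverse exponential stability and applications. arXiv:1601.00508.

El-Hawwary, M. I., and Maggiore, M. (2013). Reduction theorems for stability of closed sets with application to backstepping control design. *Automatica*, 49, 214–222.

Hauser, J., and Hindman, R. (1995). Maneuver regulation from trajectory tracking: Feedback linearizable systems. *IFAC Symposium on Nonlinear Control Systems Design*.

Panteley, E., and Loría, A. (1998). On global uniform asymptotic stability of nonlinear time-varying systems in cascade. *Systems & Control Letters*, 33, 131–138.

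Sætre, C. F., and Shiriaev, A. (2020). On excessive transverse coordinates for orbital stabilization of periodic motions. *IFAC World Congress*. arXiv:1911.06232.

[SS] Sætre, C. F., and Shiriaev, A. S. (2021). Orbital stabilization of point-to-point maneuvers in underactuated mechanical systems. arXiv:2102.04966.

Sætre, C. F., Shiriaev, A., Pchelkin, S., and Chemori, A. (2020). Excessive transverse coordinates for orbital stabilization of (underactuated) mechanical systems. *European Control Conference*. arXiv:1910.00537.

Shevitz, D., and Paden, B. (1994). Lyapunov stability theory of nonsmooth systems. *IEEE Transactions on Automatic Control*, 39, 1910–1914.

## A Appendix

### A.1 Proof of Lemma 4

The function $s(t)$ is locally Lipschitz, hence differentiable almost everywhere. Fix a time at which it is differentiable. We have $\dot x=G(s,e)$, where

$$G(s,y):=f(x_\star(s)+y)+B(x_\star(s)+y)\big(u_\star(s)+K(s)y\big).$$

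The second $y$-derivatives of $G$ are bounded on $\mathcal Z$, so Taylor's formula in $y$ and P5 give

$$\dot x=\mathcal F\rho+A_{cl}e+O(\|e\|^2).$$

Subtracting $\mathcal F\dot s$ yields the formula for $\dot e$ in (7).

If $s(t)$ is an endpoint of $\mathcal S$, then $s(\cdot)$ has an extremum at $t$. Thus $\dot s=0=\rho(s)$, and $w=0$. Otherwise $s=\tilde p(x)$ at all nearby times by (2), and (3) gives

$$\dot s=D\tilde p(x)\dot x=\big(\mathcal P+O(\|e\|)\big)\big(\mathcal F\rho+O(\|e\|)\big)=\rho+O(\|e\|).\qquad\blacksquare$$

### A.2 Proof of Lemma 5

The functions $\mathcal F$, $x_\star$ and $D\tilde p$ are $\mathcal C^1$, and the segment of integration lies in $\mathcal K$. So $\bar{\mathcal E}$ is $\mathcal C^1$, and its value at $y=0$ is $\mathcal E_\perp$. By the fundamental theorem of calculus and (2),

$$e-\bar{\mathcal E}(s,e)e=\mathcal F(s)\big[\tilde p(x)-\tilde p(x_\star(s))\big]=\mathcal F(s)[s-s]=0.\qquad\blacksquare$$

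### A.3 Proof of Theorem 6

**Step 1: Decay of $V$.** Take a solution as in Lemma 4 and a time at which $s$ is differentiable.

Suppose first that $s=s_i$ is an endpoint. Then $\dot s=w=0$, so (7) and (9) give

$$\dot V=2e^{\mathsf T}R(s_i)\dot e=-e^{\mathsf T}Q_ie+O(\|e\|^3).\tag{A.1}$$

Suppose next that $s\in\operatorname{int}\mathcal S$. This remains true at nearby times, where by (8)

$$V=e^{\mathsf T}M(s,e)\,e,\qquad M:=\bar{\mathcal E}^{\mathsf T}R\,\bar{\mathcal E}.$$

The symmetric matrix function $M$ is $\mathcal C^1$ on the compact set $\mathcal Z$, and $M(s,0)=R_\perp(s)$. By (7), $\dot s=\rho+O(\|e\|)$ and $\dot e=O(\|e\|)$. The chain rule and uniform continuity therefore give

$$M(s,e)=R_\perp+o(1),\qquad \frac{d}{dt}M(s,e)=\rho R_\perp'+o(1).$$

Using (7) again,

$$\dot V=2e^{\mathsf T}R_\perp\big(A_{cl}e-\mathcal Fw\big)+\rho\,e^{\mathsf T}R_\perp'e+o(\|e\|^2).$$

Here $R_\perp\mathcal F=0$ by (3). If $N$ denotes the bracket in (10), this says that $\dot V=e^{\mathsf T}(N-Q_\perp)e+o(\|e\|^2)$. By (8), $e=\mathcal E_\perp e+o(\|e\|)$, so (10) gives $e^{\mathsf T}Ne=o(\|e\|^2)$. Hence

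$$\dot V=-e^{\mathsf T}Q_\perp(s)e+o(\|e\|^2).\tag{A.2}$$

As $\mathcal S$ is compact, there is a $\mu>0$ for which $Q_\alpha-\mu R(s_\alpha)$, $Q_\omega-\mu R(s_\omega)$ and $Q_\perp-\mu R$ are uniformly positive definite. By (A.1) and (A.2), we may then decrease $r$ so that $\dot V\le-\mu V$ at almost every time, along every solution with $\|e\|<r$.

**Step 2: Proof of b) and c).** Choose $c_1,c_2>0$ with $c_1I_n\preceq R\preceq c_2I_n$ on $\mathcal S$, and set $\nu:=c_1r^2$. Then $\|e\|<r$ on $\mathfrak T$, so $\mathfrak T$ is an open neighborhood of $\mathcal O$ contained in $\mathcal K$.

As long as a solution stays in $\mathfrak T$, the locally Lipschitz function $\exp(\mu t)V(x(t))$ is nonincreasing by Step 1. A solution starting in $\mathfrak T$ is thus confined to the compact subset $\{V\le V(x(0))\}$ of $\mathfrak T$. It exists for all $t\ge0$, and

$$V(x(t))\le\exp(-\mu t)V(x(0)).\tag{A.3}$$

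Differentiating (A.3) from the right at $t=0$ gives $\dot V\le-\mu V$ at every point of $\mathfrak T$ where $V$ is differentiable. By Rademacher's theorem this is almost every point, which proves c).

From (A.3) we also get

$$\|e(t)\|\le\sqrt{c_2/c_1}\,\exp(-\mu t/2)\,\|e(0)\|,\tag{A.4}$$

which by (5) is the exponential stability of $\mathcal O$. Finally, the solutions of $\dot\sigma=\rho(\sigma)$ in $\mathcal S$ exist for all $t\in\mathbb R$ by P3, and $x_\star(\sigma(t))$ solves the closed loop by C1 and P5. By uniqueness $\mathcal O$ is invariant, which proves b).

**Step 3: Proof of a).** Let $x(0)\in\mathfrak T$. The constants $C,C_1,C_2$ below do not depend on $x(0)$. By (7) and (A.4), $\int_0^\infty|w|\,dt\le C\|e(0)\|$. Since $s$ is locally Lipschitz,

$$s(t)=s(0)+\int_0^t\rho(s(\tau))\,d\tau+\int_0^tw(\tau)\,d\tau.\tag{A.5}$$

The second integral converges as $t\to\infty$. The first is nondecreasing and, as $s$ is bounded, converges too. Hence $s(t)$ has a limit, and $\rho$ vanishes there, since otherwise the first integral would diverge. By P3 and (A.4), $x(t)$ tends to $x_\alpha$ or to $x_\omega$.

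Let $\delta:=\|x(0)-x_\omega\|$. The maps $p$ and $e$ are Lipschitz, with $p(x_\omega)=s_\omega$ and $e(x_\omega)=0$. Since $\rho\ge0$, (A.5) and (A.4) give, for all $t\ge0$,

$$0\le s_\omega-s(t)\le s_\omega-s(0)+C\|e(0)\|\le C_1\delta,$$

$$\|x(t)-x_\omega\|\le\|e(t)\|+\big(s_\omega-s(t)\big)\max_{\mathcal S}\|\mathcal F\|\le C_2\delta .$$

So $x_\omega$ is stable. If $C_2\delta<\|x_\alpha-x_\omega\|$, the limit of $x(t)$ cannot be $x_\alpha$, and therefore $x(t)\to x_\omega$. This proves a). $\blacksquare$
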